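# The quality of the Laplace approximation, by matching heights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dehaene (2017) bounded the KL divergence between a log-concave density and its Laplace approximation, using the log-Sobolev inequality of Bakry and Émery. We give a short proof that relies on no functional inequality. Along each ray from the mode, we pair the points at which the two densities have the same relative height, and compare the areas under the two curves slice by slice. This halves the original radial bound. The approximate statements of the theorem become expansions whose remainders have absolute constants, and we obtain an exact bound in which every expectation is Gaussian.

Let $f\propto\exp(-\phi_f)$ be a posterior density on $\mathbb R^d$ with mode $\theta^\star$. Its Laplace approximation $g$ is the Gaussian with mean $\theta^\star$ and covariance $\Sigma=[H\phi_f(\theta^\star)]^{-1}$. The error $KL(g,f)=E_g\log(g/f)$ is hard to evaluate because it contains the normalizing constant of $f$.

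Dehaene (2017, Theorems 1 and 9) removed this constant by splitting $\theta$ into a direction and a radius, and applying the log-Sobolev inequality (LSI; Bakry and Émery, 1985) to the square root of the radius. Dehaene (2019) follows the same plan with a cube root. Kasprzak et al. (2022), who use a local LSI and tail estimates, and Katsevich (2023), who uses Hermite expansions, bound other distances under other assumptions, with sharp dependence on $d$. The purpose of this note is to derive the 2017 theorem from one-variable calculus.

## 1 A deterministic Bernstein–von Mises theorem from first principles

**Assumptions.** Globally, $\phi_f$ is convex and $C^2$, with $H\phi_f(\theta^\star)$ positive definite. We suppose $E_g\phi_f<\infty$, since otherwise $KL(g,f)=\infty$. For the expansions only, $\phi_f$ is $C^4$ with small higher derivatives.

**Strategy.** We keep Dehaene's coordinates,
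$$\theta=\theta^\star+r\,\Sigma^{1/2}\mathbf e,\qquad r=z^2,\quad z>0,\quad \mathbf e\in S^{d-1}.$$
Under $g$, the radius $r$ has the $\chi_d$ law and the direction $\mathbf e$ is uniform and independent of $r$. We write $E_r$ and $E_{\mathbf e}$ for these two averages. A subscript $f$ or $g$ on a variable indicates its law. Put
$$\varphi_{\mathbf e}(r)=\phi_f(\theta)-\phi_f(\theta^\star),\qquad h_{\mathbf e}(r)=\varphi_{\mathbf e}(r)-r^2/2 .$$
Up to additive constants, $z_g$ and $z_f|\mathbf e$ have negative log-densities
$$\psi_g(z)=z^4/2-(2d-1)\log z,\qquad \psi_{f,\mathbf e}(z)=\psi_g(z)+h_{\mathbf e}(z^2).$$
The theorem concerns the radial divergence $\epsilon$, the evidence lower bound $L$, and a ratio $B$:
$$\epsilon(\mathbf e)=KL(z_g,z_f|\mathbf e),\qquad L(\mathbf e)=-E_r\,h_{\mathbf e}(r),$$
$$B(\mathbf e)=\frac{E\big[(\psi_{f,\mathbf e}'-\psi_g')^2(z_g)\big]}{m(\mathbf e)}=\frac{E_r\big[4r\,h_{\mathbf e}'(r)^2\big]}{m(\mathbf e)},\qquad m(\mathbf e)=\inf_{z>0}\psi_{f,\mathbf e}''(z).$$

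The definition of the KL divergence gives
$$KL(g,f)=\log E_{\mathbf e}\exp(L-E_{\mathbf e}L+\epsilon). \tag{1}$$
The right side increases with $\epsilon$, so all that is needed is an upper bound on $\epsilon$, a divergence between two unimodal densities on a line. Write them as multiples of $\exp(-U)$ and $\exp(-V)$ with $\min U=\min V=0$. Let $T$ be the increasing map that matches heights, so that $V(Tx)=U(x)$. Horizontal slicing computes the unknown normalizing constant exactly:
$$\frac{\int\exp(-V)}{\int\exp(-U)}=1+E\big[U'(x)(Tx-x)\big], \tag{2}$$
where $x$ has density proportional to $\exp(-U)$. Using $\log(1+u)\le u$ and completing a square then gives $\epsilon\le B/2$.

The inequality we obtain from (2), Lemma 3, is known. It is the one-dimensional functional form of Minkowski's first inequality, normally deduced from the Prékopa–Leindler inequality (Gentil, 2007; Colesanti and Fragalà, 2013; Cordero-Erausquin et al., 2026, Theorem 4.1). Comparing level sets after equalizing maxima is a classical device of that subject (Brascamp and Lieb, 1976; see also Machado and Ramos, 2026). The square is completed as in the transport proof of the LSI by Cordero-Erausquin (2002). That proof matches masses, and so needs a Jacobian equation and an integration by parts. Here both densities are unimodal, which lets us match heights, and $T$ is never differentiated.

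**Measuring the derivatives.** Following Dehaene, let
$$\Delta_3(\mathbf e)=\varphi_{\mathbf e}^{(3)}(0),\qquad \Delta_4(\mathbf e)=\sup_{r\ge0}|\varphi_{\mathbf e}^{(4)}(r)|.$$
We combine them into
$$\delta(\mathbf e)=d^{3/2}|\Delta_3(\mathbf e)|+d\sqrt{\Delta_4(\mathbf e)},\qquad \bar\delta=\sup_{\mathbf e}\delta(\mathbf e).$$
The constants in the theorem are
$$a_d=\frac{2}{\sqrt3\sqrt{2d-1}}\,\frac{\Gamma[(d+5)/2]}{\Gamma[d/2]},\qquad b_d=\frac{\sqrt2}{3}\,\frac{\Gamma[(d+3)/2]}{\Gamma[d/2]}.$$
Every $O(\cdot)$ below has an absolute constant, independent of $d$, $\mathbf e$ and $f$.

**Theorem 1. Dehaene's theorem, with remainders.**

- *Radius.* For every direction, $m(\mathbf e)>0$ and
$$KL(z_g,z_f|\mathbf e)\le \tfrac12B(\mathbf e). \tag{3}$$
If $\delta(\mathbf e)\le1/10$, then
$$B(\mathbf e)=a_d\,\Delta_3(\mathbf e)^2+O\big(\delta(\mathbf e)^3/d\big). \tag{4}$$

- *Direction.* There is a constant $C$, not depending on $\mathbf e$, such that whenever $\delta(\mathbf e)\le1/10$,
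$$\log f(\mathbf e)=C+L(\mathbf e)+O\big(\delta(\mathbf e)^2/d\big)=C-b_d\,\Delta_3(\mathbf e)+O\big(\delta(\mathbf e)^2\big). \tag{5}$$
If $\bar\delta\le1/10$, then
$$KL(\mathbf e_g,\mathbf e_f)=\tfrac12\operatorname{var}[\log f(\mathbf e_g)]+O(\bar\delta^3)=\tfrac12b_d^2\,E_{\mathbf e}[\Delta_3^2]+O(\bar\delta^3). \tag{6}$$

- *Total.* If $\bar\delta\le1/10$, then
$$KL(g,f)\le\tfrac12\big(a_d+b_d^2\big)E_{\mathbf e}[\Delta_3^2]+O(\bar\delta^3). \tag{7}$$

The original has $B$ in place of $B/2$ in (3), has $a_d$ in place of $a_d/2$ in (7), and writes $\approx$ or $\lessapprox$ where we give remainders. Its detailed form is covered by Theorem 5 in our appendix.

We have corrected two misprints in the original Theorem 1, following that paper's own appendix. The numerator of $B$ is printed there with $2z^3$ instead of $\psi_g'(z)$. In the first two items, the argument of the upper Gamma function is too small by one.

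**Computability.** Substituting (3) in (1) gives, with no smallness assumption,
$$KL(g,f)\le\log E_{\mathbf e}\exp\big(L-E_{\mathbf e}L+B/2\big). \tag{8}$$
The exact bound of Dehaene (2017) still contains the unknown function $\epsilon$, whereas (8) does not. Appendix B shows that the minimization defining $m$ can be avoided too.

**Example: logistic regression.** With a Gaussian prior, $\phi_f$ is a positive definite quadratic plus $\sum_i\ell(y_i\,x_i\cdot\theta)$, where $\ell(s)=\log(1+\exp(-s))$. It is convex with quadratic growth, so (8) holds for every data set. Set $u_i=y_i\,x_i\cdot\Sigma^{1/2}\mathbf e$. Since $\ell^{(4)}=\ell''(1-6\ell'')$ and $0<\ell''\le1/4$,
$$\Delta_3(\mathbf e)=\sum_i\ell^{(3)}(y_i\,x_i\cdot\theta^\star)\,u_i^3,\qquad \Delta_4(\mathbf e)\le\frac18\sum_iu_i^4 .$$

## 2 Conclusion

The theorem follows from the identities (1) and (2) and Taylor's formula. The remainders also help explain the tightness in high dimension that Dehaene observed numerically. Since $KL(g,f)\ge KL(\mathbf e_g,\mathbf e_f)$ and $a_d/b_d^2=O(1/d)$, the leading terms of the lower bound (6) and the upper bound (7) agree up to a factor $1+O(1/d)$.

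## References

D. Bakry and M. Émery. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 177–206, 1985.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22:366–389, 1976.

A. Colesanti and I. Fragalà. The first variation of the total mass of log-concave functions and related inequalities. *Adv. Math.* 244:708–749, 2013.

D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.* 161:257–269, 2002.

D. Cordero-Erausquin, G. V. Livshyts and L. Rotem. Remarks on the Brascamp–Lieb inequality. arXiv:2610.34289, 2026.

G. Dehaene. Computing the quality of the Laplace approximation. arXiv:1711.08911, 2017.

G. Dehaene. A deterministic and computable Bernstein-von Mises theorem. arXiv:1904.02505, 2019.

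I. Gentil. From the Prékopa-Leindler inequality to modified logarithmic Sobolev inequality. arXiv:0710.5025, 2007.

M. J. Kasprzak, R. Giordano and T. Broderick. How good is your Laplace approximation of the Bayesian posterior? arXiv:2209.14992, 2022.

A. Katsevich. Tight bounds on the Laplace approximation accuracy in high dimensions. arXiv:2305.17604, 2023.

J. M. Machado and J. P. G. Ramos. A height transportation approach to the quantitative Prékopa–Leindler inequality. arXiv:2611.03295, 2026.

# Appendix: proofs and the detailed theorem

Section A proves Theorem 1 and its detailed form, without using any of the results cited above. Section B is a complement that the proof does not need.

## A Bounding the KL divergence

### A.1 Densities under the two models

Convexity gives $\varphi_{\mathbf e}(r)\ge c(r-1)$, where $c=\min_{\mathbf e}\varphi_{\mathbf e}(1)>0$. Hence
$$\xi(\mathbf e)=\log E_r\exp(-h_{\mathbf e}(r))$$
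is finite and bounded above. It is integrable, because $\xi\ge L$ by Jensen's inequality and $L$ is integrable by assumption. For an integrable function $X$ of $\mathbf e$, write $K(X)=\log E_{\mathbf e}\exp(X-E_{\mathbf e}X)$.

**Lemma 2. Three divergences.** We have $\log f(\mathbf e)=C+\xi(\mathbf e)$ and
$$\epsilon=\xi-L,\qquad KL(\mathbf e_g,\mathbf e_f)=K(\xi),\qquad KL(g,f)=\log E_{\mathbf e}\exp(\xi)-E_{\mathbf e}L .$$
In particular (1) holds, and
$$KL(g,f)=KL(\mathbf e_g,\mathbf e_f)+E_{\mathbf e}\epsilon. \tag{9}$$

*Proof.* The ratio $f/g$ is proportional to $\exp(-h_{\mathbf e}(r))$. Therefore
$$\frac{f(r|\mathbf e)}{g(r)}=\frac{\exp(-h_{\mathbf e}(r))}{\exp\xi(\mathbf e)},\qquad \frac{f(\mathbf e)}{g(\mathbf e)}=\frac{\exp\xi(\mathbf e)}{E_{\mathbf e}\exp\xi},\qquad \frac{f(\theta)}{g(\theta)}=\frac{\exp(-h_{\mathbf e}(r))}{E_{\mathbf e}\exp\xi}.$$
The first ratio is the same in the variable $z$, and $g(\mathbf e)$ is constant. Take $-\log$ of each ratio and average under $g$. ∎

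### A.2 Approximating the radius

**Lemma 3. Matching heights.** Let $U,V$ be strictly convex $C^1$ functions on an open interval $I$, tending to $+\infty$ at both ends. The densities $q\propto\exp(-U)$ and $p\propto\exp(-V)$ satisfy
$$KL(q,p)\le E_{x\sim q}\ \sup_{y\in I}\big\{V(x)-V(y)+U'(x)(y-x)\big\}.$$

*Proof.* Add constants so that $\min U=\min V=0$, and let $Z_U,Z_V$ be the integrals of $\exp(-U),\exp(-V)$. Define $T:I\to I$ by
$$\{U\le t\}=[\alpha_t,\beta_t],\qquad \{V\le t\}=[T\alpha_t,T\beta_t]\qquad(t\ge0),$$
so that $V(Tx)=U(x)$. By convexity, the four endpoints grow at most linearly in $t$. Thus $E_qU<\infty$, and the integrals in the next display converge absolutely.

Since $\exp(-U)=\int_0^\infty 1_{\{U\le t\}}\exp(-t)\,dt$, and likewise for $V$,
$$Z_V-Z_U=\int_0^\infty\big[(T\beta_t-\beta_t)-(T\alpha_t-\alpha_t)\big]\exp(-t)\,dt=\int_I(Tx-x)\,U'(x)\exp(-U(x))\,dx .$$
The last step substitutes $t=U(x)$ on each side of the minimizer of $U$. This proves (2). Consequently
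$$KL(q,p)=E_q[V-U]+\log\frac{Z_V}{Z_U}\le E_q\big[V(x)-V(Tx)+U'(x)(Tx-x)\big],$$
by $\log(1+u)\le u$. ∎

*Proof of (3).* Take $U=\psi_g$ and $V=\psi_{f,\mathbf e}$, which tend to $+\infty$ at both ends of $(0,\infty)$. With $r=z^2$,
$$U''(z)=\frac{2d-1}{r}+6r,\qquad V''(z)=\frac{2d-1}{r}+2\varphi_{\mathbf e}'(r)+4r\varphi_{\mathbf e}''(r). \tag{10}$$
All terms are nonnegative. Considering $r\le1$ and $r\ge1$ separately gives $m=m(\mathbf e)\ge\min\{2d-1,\,2\varphi_{\mathbf e}'(1)\}>0$. By Taylor's formula,
$$V(x)-V(y)+U'(x)(y-x)\le\big(U'(x)-V'(x)\big)(y-x)-\frac m2(y-x)^2\le\frac{\big(U'(x)-V'(x)\big)^2}{2m}.$$
Lemma 3 now gives $\epsilon\le B/2$. ∎

For the expansions, fix $\mathbf e$ with $\delta=\delta(\mathbf e)\le1/10$ and drop it from the notation. The next lemma separates small and large radii, as Dehaene does. Cutting at a radius that depends only on $d$ leaves nothing to optimize.

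**Lemma 4. The minimum curvature.** With $m_0=2\sqrt{6(2d-1)}$, we have $|m/m_0-1|\le5\delta/d$.

*Proof.* Let $\rho=m_0/2\le\sqrt{12d}$ and $\eta=5\delta/d\le1/2$. For $r\le\rho$,
$$|\varphi''(r)-1|\le|\Delta_3|\rho+\Delta_4\rho^2/2\le(\sqrt{12}\,\delta+6\delta^2)/d\le\eta,$$
and so $|\varphi'(r)-r|\le\eta r$. By (10), $V''$ lies between $(1-\eta)U''$ and $(1+\eta)U''$ on this range. The minimum of $U''$ is $m_0$, attained within the range, at $r=\rho/6$. For $r\ge\rho$, convexity gives $V''\ge2\varphi'(\rho)\ge(1-\eta)m_0$. ∎

*Proof of (4).* The moments $\mu_k=E_r[r^k]=2^{k/2}\,\Gamma[(d+k)/2]/\Gamma[d/2]$ are $O(d^{k/2})$ for $k\le7$. In terms of them, $a_d=\mu_5/m_0$ and $b_d=\mu_3/6$. From $|2h'(r)-\Delta_3r^2|\le\Delta_4r^3/3$ we get
$$\big|E_r[4r\,h'(r)^2]-\Delta_3^2\mu_5\big|\le\tfrac23|\Delta_3|\Delta_4\mu_6+\tfrac19\Delta_4^2\mu_7=O(\delta^3/\sqrt d).$$
Also $\Delta_3^2\mu_5=O(\delta^2/\sqrt d)$. Dividing by $m$ and using Lemma 4 proves (4), and shows that
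$$0\le\epsilon\le B/2=O(\delta^2/d). \tag{11}$$
∎

### A.3 Approximating the direction

*Proof of (5) and (6).* Averaging $|h(r)-\Delta_3r^3/6|\le\Delta_4r^4/24$ gives $L=-b_d\Delta_3+O(\delta^2)$, where $b_d\Delta_3=O(\delta)$. Lemma 2 says that $\log f(\mathbf e)=C+L+\epsilon$, so (5) follows from (11).

If $\bar\delta\le1/10$, then $\xi=-b_d\Delta_3+O(\bar\delta^2)=O(\bar\delta)$ uniformly on the sphere. Expanding the exponential and the logarithm,
$$K(\xi)=\log\big(1+\tfrac12\operatorname{var}\xi+O(\bar\delta^3)\big)=\tfrac12\operatorname{var}\xi+O(\bar\delta^3)=\tfrac12b_d^2\operatorname{var}\Delta_3+O(\bar\delta^3).$$
Since $\Delta_3$ is odd in $\mathbf e$, its variance is $E_{\mathbf e}[\Delta_3^2]$. By Lemma 2, this is (6). ∎

### A.4 Approximating $f$

Inserting (3), (4) and (6) in (9) gives (7), which completes the proof of Theorem 1. It remains to recover the detailed statement, Theorem 9 of Dehaene (2017).

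**Theorem 5. The detailed bounds.** With no smallness assumption, the decomposition (9) and the bound (8) hold, and
$$KL(g,f)\le\tfrac12K(2L)+\tfrac12K(2\epsilon)+\tfrac12E_{\mathbf e}B. \tag{12}$$
If $B\le3$ on the sphere, then also
$$KL(g,f)\le\tfrac12K(2L)+E_{\mathbf e}[B^2]+\tfrac12E_{\mathbf e}B. \tag{13}$$

In the original, the last term of both bounds is twice as large, and (13) is derived only as an approximation for small $\epsilon$. The condition $B\le3$ makes it a true inequality.

*Proof.* We have already shown (8) and (9). The Cauchy–Schwarz inequality applied to (1) gives
$$KL(g,f)\le\tfrac12K(2L)+\tfrac12\log E_{\mathbf e}\exp(2\epsilon).$$
The last term equals $\tfrac12K(2\epsilon)+E_{\mathbf e}\epsilon$, so (3) yields (12). For (13), use $\exp(2\epsilon)\le\exp(B)\le1+B+2B^2$, valid for $0\le B\le3$, and then $\log(1+u)\le u$. ∎

## B A bound without the minimum curvature

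In (3) and (8), one may replace $B/2$ by
$$A(\mathbf e)=E_r\Big[r\,h_{\mathbf e}'(r)-r^2\log\big(1+h_{\mathbf e}'(r)/r\big)\Big].$$

To see this, apply Lemma 3 in the variable $x=\log r$, where $U=r^2/2-d\log r$ and $V=\varphi_{\mathbf e}(r)-d\log r$. Both are strictly convex in $x$ and tend to $+\infty$ at both ends of $\mathbb R$. With $y=\log s$, the expression in braces is
$$\varphi_{\mathbf e}(r)-\varphi_{\mathbf e}(s)+r^2\log(s/r)\le\varphi_{\mathbf e}'(r)(r-s)+r^2\log(s/r).$$
The right side is largest at $s=r^2/\varphi_{\mathbf e}'(r)$, where it equals the integrand of $A$. Hence $\epsilon\le A$, and (1) bounds $KL(g,f)$ using only the values and gradients of $\phi_f$ at Gaussian points.
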